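# Exact error rate control and the cost of unknown parameters in multiclass mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a finite mixture is known, Mary-Huard et al. (2021) identify the rule that classifies the most observations of interest subject to a bound $\alpha$ on the multiclass false discovery rate (MFDR). We solve this problem to second order when the parameters are unknown and no label is observed. We construct a procedure whose MFDR is at most $\alpha$ for every sample size and every parameter in a given compact set. For almost every parameter, the expected number of observations of interest that it loses against the oracle converges to a finite constant $\kappa(\theta)$, which we identify. No procedure controlling the MFDR achieves a smaller constant. This lower bound uses a margin condition, which is shown to hold for almost every level and parameter. The results cover Gaussian mixtures with any number of classes and unknown weights, means and covariances. When all classes are of interest, we also control the expected proportion of errors over the whole Gaussian model, again at a bounded loss. The previous guarantee for unknown parameters had remainders of order about $n^{-1/4}$, both in the level and in the proportion of classified observations.

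## 1 Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^d$ with density
$$f_\theta(x)=\sum_{p=1}^P\pi_pf_p(x),$$
where the weights and the component densities depend on a parameter $\theta$. Each $X_i$ has an unobserved label $Z_i$, and we write $\tau_p=\pi_pf_p/f_\theta$ for the posterior probabilities. Only the first $K\le P$ classes are of interest. An observation is either assigned to one of them or left unclassified.

Mary-Huard et al. (2021) minimize the probability of leaving an observation of interest unclassified (MFNR), subject to a bound $\alpha$ on the error rate among classified observations (MFDR). Their Proposition 2 shows that, outside two edge cases, the solution selects the most probable class of interest on a region $\{\xi\le\lambda\}$, where
$$\xi=\frac{1-\alpha-\tau_K^*}{s},\qquad \tau^*_K=\max_{k\le K}\tau_k,\qquad s=\sum_{k\le K}\tau_k .$$
This rule requires $\theta$. In their simulations, plugging in an estimate can destroy the control, and the consistency of the estimated error rate is left open.

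The closest subsequent work is that of Marandon et al. (2022), who study the plug-in procedure for $K=P$. Their Theorem 2 (arXiv version) bounds the excess over the nominal level, and the loss in the proportion of classified observations, by a remainder with leading term $\sqrt{\epsilon_n}$. Here $\epsilon_n$ is the accuracy of the estimator, so the remainder is about $n^{-1/4}$ at the parametric rate. Exact control is available when a labelled calibration sample is given (Sun and Xia, 2025; Solomon et al., 2026), but clustering provides no such sample. For the two-group testing model, oracle rules and first-order optimality are studied by Sun and Cai (2007), Heller and Rosset (2021) and Nie and Wu (2023).

In this article the remainder in the level is removed, and the loss is reduced to $(\kappa(\theta)+o(1))/n$ at almost every $\theta$, for any $K\le P$ (Proposition 2). Both the rate and the constant are optimal (Proposition 3). Thus ignorance of the mixture costs a bounded expected number of observations, however large the sample.

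Several ingredients have earlier sources. Expansions of an unconstrained excess error at order $1/n$ go back at least to Efron (1975). Margin conditions are used for plug-in rules by Audibert and Tsybakov (2007), and local asymptotic bounds for decision rules by Hirano and Porter (2009). Feng et al. (2024) use convexity to obtain generic first-order differentiability of optimal allocation values. Our correction of the threshold is a cross-fitted one-step estimate in the sense of Schick (1986) and Chernozhukov et al. (2018).

Two observations drive the proofs. First, the leading fluctuations of this correction cancel across folds, so that the constraint can be enforced at a cost $o(1/n)$. Second, the constrained optimal value is semiconvex in $\theta$. This provides a second-order expansion almost everywhere, with no assumption on the shape of the classification boundary.

Section 2 sets out the model and the error rates. Section 3 states the optimality results and describes the procedure. Gaussian mixtures are treated in Section 4, and limitations are discussed in Section 5. Proofs are in the appendices.

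## 2 Definitions

### 2.1 Model

Fix $P\ge2$, $1\le K\le P$ and $\alpha\in(0,1)$. The parameter ranges over an open set $\Theta\subset\mathbb R^q$. Write $\ell_\theta=\log f_\theta$, with score $\dot\ell_\theta$ and Fisher information $I(\theta)$. We assume the following.

**(A1)** Each $\pi_pf_p(x)$ is positive, $C^\infty$ in $(x,\theta)$ and real analytic in $x$. For each $\theta$ the functions $f_1,\dots,f_P$ are linearly independent. For each compact $T\subset\Theta$, the functions $\log(\pi_pf_p)$ and their $\theta$-derivatives up to order three are bounded in absolute value on $T$ by some $\Lambda(x)\ge1$, with $\int\Lambda^r\sup_{\theta\in T}f_\theta<\infty$ for all $r$.

**(A2)** The map $\theta\mapsto f_\theta$ is injective and $I(\theta)$ is invertible.

**(A3)** For each $\theta$, $\ \mathbb P_\theta(\tau_K^*>1-\alpha)>0$ and $\mathbb E_\theta[1-\tau_K^*]>\alpha$.

Assumption (A2) fixes the labelling of the classes. Assumption (A3) says that the oracle classifies some observations but not all.

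### 2.2 Rules and the oracle

A *rule* $\psi$ assigns to a point $x$ a label in $\{0,1,\dots,K\}$, possibly at random. The label $0$ means "not classified". Set
$$A(\psi,\theta)=\mathbb P_\theta(Z\le K,\ \psi(X)>0),$$
$$G(\psi,\theta)=\mathbb P_\theta(\psi(X)\notin\{0,Z\})-\alpha\,\mathbb P_\theta(\psi(X)>0).$$
The MFNR of $\psi$ is $\sum_{k\le K}\pi_k-A(\psi,\theta)$. Its MFDR is at most $\alpha$ exactly when $G(\psi,\theta)\le0$. Derivatives of $A$ and $G$ are always taken in the second argument, with the rule held fixed.

The *oracle* $\psi_\theta$ selects $\arg\max_{k\le K}\tau_k$ on $R_\theta=\{x:\xi(x,\theta)\le\lambda(\theta)\}$ and abstains elsewhere. The threshold $\lambda(\theta)>0$ is the unique one for which $G(\psi_\theta,\theta)=0$ (see Appendix A). Put $\mu=1/\lambda$ and
$$V(\theta)=A(\psi_\theta,\theta),\qquad D(\psi,\theta)=V(\theta)-A(\psi,\theta)+\mu(\theta)G(\psi,\theta).$$

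Let $g_0=0$ and $g_k=s-\mu(1-\alpha-\tau_k)$ for $1\le k\le K$. Then $A-\mu G=\mathbb E_\theta[g_{\psi(X)}(X)]$ and $\max_{k\ge1}g_k=\mu s(\lambda-\xi)$. The oracle maximizes $g_k(x)$ at each $x$, and so
$$D(\psi,\theta)=\mathbb E_\theta\Big[\max_{k\ge 0}g_k(X)-g_{\psi(X)}(X)\Big]\ \ge\ \mu\,\mathbb E_\theta\big[s\,|\xi-\lambda|\,\mathbf 1_{E(\psi)}\big]\ \ge\ 0.\tag{1}$$
Here $E(\psi)$ is the event that exactly one of $\psi$ and $\psi_\theta$ classifies $X$. Inequality (1) is the optimality result of Mary-Huard et al. in Lagrangian form.

### 2.3 Procedures and their error rates

**Definition 2.1.** A *procedure* $\delta=(\delta_1,\dots,\delta_n)$ labels the sample, and each $\delta_i\in\{0,\dots,K\}$ may depend on all the observations and on external randomization. With $0/0=0$, set
$$MFDR_\theta(\delta)=\frac{\sum_i\mathbb P_\theta(\delta_i\notin\{0,Z_i\})}{\sum_i\mathbb P_\theta(\delta_i>0)},\qquad MFNR_\theta(\delta)=\frac1n\sum_i\mathbb P_\theta(Z_i\le K,\ \delta_i=0).$$
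The *excess* of $\delta$ is $\Delta_\theta(\delta)=MFNR_\theta(\delta)-MFNR_\theta(\psi_\theta)$.

Thus $n\Delta_\theta(\delta)$ is the expected number of observations of interest lost against the oracle.

Given the other observations, $\delta_i$ is a rule applied to $X_i$. Drawing $i$ uniformly therefore yields a rule $\widehat\psi$, built from $n-1$ observations, such that
$$MFDR_\theta(\delta)\le\alpha\iff\mathbb E_\theta G(\widehat\psi,\theta)\le0,\qquad \Delta_\theta(\delta)=\mathbb E_\theta D(\widehat\psi,\theta)-\mu(\theta)\,\mathbb E_\theta G(\widehat\psi,\theta).\tag{2}$$
Conversely, any rule built from $n-1$ observations gives a procedure satisfying (2): classify each $X_i$ by the rule built from the others.

## 3 Optimal classification procedures

### 3.1 Loss of a plug-in rule

We first describe the loss $D(\psi_t,\theta)$ incurred by using the oracle of a wrong parameter $t$. Appendix A shows that $V$ is continuously differentiable.

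**Definition 3.1.** A parameter $\theta$ is *smooth* if $\nabla V$ and $\lambda$ are differentiable at $\theta$. It is *regular* if, in addition,
$$\mathbb E_\theta\big[s\,\mathbf 1\{|\xi-\lambda(\theta)|\le\varepsilon\}\big]=O(\varepsilon)\qquad(\varepsilon\to0).\tag{3}$$

**Proposition 1.**

*(i) Almost every $\theta\in\Theta$ is smooth. At a smooth $\theta$ there is a positive semidefinite matrix $H(\theta)$ such that, as $t,\theta'\to\theta$,*
$$D(\psi_t,\theta')=\tfrac12(t-\theta')^\top H(\theta)(t-\theta')+o\big(|t-\theta|^2+|\theta'-\theta|^2\big).\tag{4}$$

*(ii) Suppose that $\theta=(\pi_1,\dots,\pi_{P-1},\vartheta)$, where the $f_p$ depend on $\vartheta$ only. Then (3) holds for almost every pair $(\alpha,\theta)$ satisfying (A3).*

*(iii) Suppose that, for each $e\in\mathbb R^d$, translating all components by $\varepsilon e$ defines a differentiable curve through $\theta$ in $\Theta$. If $\theta$ is regular, then $H(\theta)\ne0$.*

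The proof is in Appendix A, where $H$ is given by formula (11). At a smooth parameter we define
$$\kappa(\theta)=\tfrac12\operatorname{tr}\big(H(\theta)I(\theta)^{-1}\big).$$

### 3.2 Optimal procedure for MFDR control

The next two propositions form our main result.

**Proposition 2.** *Let $T\subset\Theta$ be compact. There are non-randomized procedures $\delta^{(n)}$ with the following properties.*

*(i) $MFDR_\theta(\delta^{(n)})\le\alpha$ for every $n$ and every $\theta\in T$. The same holds on any other compact subset of $\Theta$ for all large $n$.*

*(ii) $\Delta_\theta(\delta^{(n)})=o(n^{-1/2})$ uniformly on compact subsets of $\Theta$.*

*(iii) For every smooth $\theta$, hence for almost every $\theta\in\Theta$, and for every sequence $\theta_n=\theta+O(n^{-1/2})$,*
$$n\,\Delta_{\theta_n}(\delta^{(n)})\longrightarrow\kappa(\theta).$$

**Proposition 3.** *Let $\delta^{(n)}$ be any procedures whose MFDR is at most $\alpha$ on an open set $O\subset\Theta$ for all large $n$.*

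*(i) For every regular $\theta\in O$,*
$$\lim_{r\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le r/\sqrt n}n\,\Delta_{\theta'}(\delta^{(n)})\ \ge\ \kappa(\theta).$$

*(ii) For almost every regular $\theta\in O$, $\ \limsup_n n\,\Delta_\theta(\delta^{(n)})\ge\kappa(\theta)$.*

The proofs are in Appendices B and C. Proposition 2 does not use the margin condition (3).

Exact MFDR control requires some restriction on the parameter set. Suppose that it were required at a mixture with $\tau_K^*<1-\alpha$ everywhere, such as $P$ identical components with equal weights when $\alpha<1-1/P$. The procedure would have to abstain almost surely under that mixture. Since the densities are positive, it would then abstain almost surely under every parameter.

### 3.3 Estimation of the threshold

For an estimate $t$ of $\theta$, the quantity $G(\psi_t,\theta)$ is typically of order $n^{-1/2}$ and takes both signs. A safety margin of that size would cost order $\sqrt n$ observations. By (2), however, only the mean of $G(\psi_t,\theta)$ has to be removed. We construct a statistic with the same mean up to $o(1/n)$, and with fluctuations $o(n^{-1/2})$.

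Define
$$b(t)=\nabla G(\psi_t,t),\qquad u_t(x)=b(t)^\top I(t)^{-1}\dot\ell_t(x),\qquad U(t,\theta)=\mathbb E_\theta[u_t(X)],$$
$$Q(t)=\nabla_\theta^2\big[G(\psi_t,\theta)-U(t,\theta)\big]_{\theta=t},\qquad\beta(t)=\tfrac12\operatorname{tr}\big(Q(t)I(t)^{-1}\big).$$
None of these requires differentiating the region $R_t$.

Let $T'\subset\Theta$ be a compact set containing $T$ in its interior. Lemma 1 in Appendix A provides a ball $B\subset\mathbb R^d$ and a number $\gamma_0>0$ with the following property. For $t\in T'$ and $|\gamma|\le\gamma_0$, the threshold of $\psi_t$ can be moved on $B$, and left unchanged outside $B$, so that the resulting rule $\psi_{t,\gamma}$ satisfies $G(\psi_{t,\gamma},t)=\gamma$.

**Algorithm 1.** *Input:* $n$ observations, an integer $J\ge2$, and a continuous function $\eta>0$ on $\Theta$.

1. Form $J$ disjoint folds of size $m=\lfloor n/J\rfloor$.
2. For each $j$, let $t_j$ maximize over $T'$ the likelihood of the $m'=(J-1)m$ observations in the other folds.
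3. Compute
$$\widehat G=\frac1J\sum_{j=1}^J\Big(\frac1m\sum_{i\in\text{fold }j}u_{t_j}(X_i)+\frac{\beta(t_j)}{m'}\Big).$$
4. Let $\widehat\gamma$ be the point of $[-\gamma_0,\gamma_0]$ closest to $-\widehat G-\eta(t_1)/n$, and output $\widehat\psi=\psi_{t_1,\widehat\gamma}$.

For fixed $J$ and $\eta$, the leave-one-out version of this rule controls the MFDR on $T$ for all large $n$. At smooth points of $T$ it loses $\frac J{J-1}\kappa(\theta)+\mu(\theta)\eta(\theta)+o(1)$ observations. The procedure of Proposition 2 lets $J\to\infty$ and $\eta\to0$ slowly, and abstains for small $n$.

## 4 Applications

### 4.1 Gaussian mixtures

Let $\theta$ collect the weights, means and covariance matrices of $P$ Gaussian components. Let $\Theta$ be an open set on which the weights are positive, the components are distinct and (A3) holds. We also require that no two points of $\Theta$ differ only by a relabelling. Note that (A3) is an open condition.

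The envelope in (A1) can be taken as $C(1+|x|^2)$. Injectivity follows from the identifiability of finite Gaussian mixtures up to relabelling (Yakowitz and Spragins, 1968).

Next, an identity $\sum_pq_pf_p\equiv0$ with polynomial coefficients forces every $q_p$ to vanish. Indeed, along a generic ray, one of the nonzero terms would dominate all the others. Constant coefficients give the linear independence in (A1). A directional derivative of $f_\theta$ in $\theta$ also has this form. The quadratic, linear and constant parts of $q_p$ then determine in turn the variations of the covariance, mean and weight of class $p$. Hence $I(\theta)$ is invertible.

All parts of Proposition 1 apply. Consequently, **for almost every level and parameter, the optimal excess is $(\kappa(\theta)+o(1))/n$ with $0<\kappa(\theta)<\infty$**, in the sense of Propositions 2 and 3. This holds for all $d$, $P$ and $K$.

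### 4.2 A closed form

Consider $\pi_1\mathcal N(m_1,\sigma^2)+\pi_2\mathcal N(m_2,\sigma^2)$ with $m_1>m_2$, $K=1$ and $\alpha<\pi_2$. Then $R_\theta=[x^*,\infty)$, where
$$\alpha\pi_1\overline\Phi\Big(\frac{x^*-m_1}\sigma\Big)=(1-\alpha)\pi_2\overline\Phi\Big(\frac{x^*-m_2}\sigma\Big)$$
and $\overline\Phi$ is the standard normal tail function. By the implicit function theorem $x^*$ is $C^\infty$ in $\theta$. Since $\partial_x\xi<0$, every parameter is regular. Expanding the equality in (1) around $x^*$ gives
$$\kappa(\theta)=\frac{(1-\alpha)(m_1-m_2)\,\pi_2f_2(x^*)}{2\lambda\sigma^2}\ (\nabla x^*)^\top I(\theta)^{-1}\nabla x^*.$$
The optimal loss is thus proportional to the Cramér–Rao bound for the boundary point.

### 4.3 Control over the whole Gaussian model

Let $K=P$, and let $FDP(\delta)$ be the proportion of errors among the classified observations, equal to $0$ if there are none. Marandon et al. (2022) consider the false membership rate
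$$FMR(\delta)=\mathbb E\Big[\min_\sigma\mathbb E\big[FDP(\sigma\circ\delta)\mid X_1,\dots,X_n\big]\Big],$$
where $\sigma$ ranges over the permutations of $\{1,\dots,P\}$ and $\sigma(0)=0$. For this criterion the control needs no restriction on the parameters.

**Proposition 4.** *Let $K=P$. There are non-randomized procedures $\delta^{(n)}$, depending only on $d$, $P$ and $\alpha$, such that*
$$FMR(\delta^{(n)})\le\alpha$$
*for every $n$ and every mixture of $P$ nonsingular Gaussian distributions on $\mathbb R^d$. Components may coincide and weights may vanish. For almost every parameter $\theta$ satisfying (A3), the expected number of classified observations is at least $nV(\theta)-O(1)$, where $nV(\theta)$ is the corresponding number for the oracle.*

The proof is in Appendix D.

## 5 Discussion

The optimality result of Mary-Huard et al. survives the estimation of the parameters: the level can be kept exactly, and the price is $\kappa(\theta)$ observations. The model is assumed to be well specified, with $P$ known and the dimension fixed.

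The sample size below which our procedures abstain comes from uniform convergence arguments and is not explicit. In practice, $J$ and $\eta$ would have to be calibrated numerically on $T$. At the null set of non-smooth parameters we prove only the rate $o(n^{-1/2})$.

Proposition 3 concerns the MFDR. Under a constraint on the expected proportion of errors, randomizing the whole procedure can outperform the marginal oracle, as Nie and Wu (2023) show for the two-group model. Proposition 4 therefore uses the marginal oracle as its benchmark, as Marandon et al. do, and does not claim optimality among all procedures controlling the FMR.

## Appendix A: Proof of Proposition 1

The letters $c,C$ denote positive constants that may depend on the compact set under consideration. The letter $\omega$ denotes a bounded nondecreasing function with $\omega(0+)=0$. By (A1), the functions $A(\psi,\cdot)$, $G(\psi,\cdot)$ and their derivatives up to order three are bounded on compact sets, uniformly in $\psi$.

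### The oracle

By (A1), a nontrivial linear combination of the $f_p$ vanishes only on a null set. Hence ties between the $\tau_k$ are negligible. So is $\{\xi=a\}$ for $a\ge0$. Indeed, on this set some combination $\pi_kf_k+a\sum_{j\le K}\pi_jf_j-(1-\alpha)f_\theta$ vanishes, and its coefficient on $f_k$ is $(a+\alpha)\pi_k\ne0$.

It follows that $\Gamma(a,\theta)=\mathbb E_\theta[s\xi\mathbf 1\{\xi\le a\}]$ is continuous on $[0,\infty)\times\Theta$. It is nondecreasing in $a$, and (A3) gives $\Gamma(0,\theta)<0<\Gamma(\infty,\theta)$. So it has a root $\lambda>0$.

The continuous function $\xi(\cdot,\theta)$ takes values on both sides of $\lambda$, hence all values near $\lambda$. Therefore $\Gamma(\cdot,\theta)$ is strictly increasing near $\lambda$, and the root is unique and continuous in $\theta$. Consequently, for almost every $x$, $\psi_t(x)=\psi_\theta(x)$ when $t$ is close enough to $\theta$. By dominated convergence, $V$, $b$, $Q$, $\beta$ and
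$$v(t)=\nabla A(\psi_t,t)-\mu(t)b(t),\qquad N(t)=\nabla^2A(\psi_t,t)-\mu(t)\nabla^2G(\psi_t,t)$$
are continuous.

### Moving the threshold

**Lemma 1.** *Let $T'\subset\Theta$ be compact. There are a ball $B$, a number $\gamma_0>0$ and rules $\psi_{t,\gamma}$ as described in Section 3.3 such that, uniformly over $t,\theta\in T'$ and $|\gamma|\le\gamma_0$,*
$$G(\psi_{t,\gamma},\theta)=G(\psi_t,\theta)+\gamma+O(|\gamma|\,|t-\theta|),\tag{5}$$
$$A(\psi_{t,\gamma},\theta)=A(\psi_t,\theta)+\mu(t)\gamma+O(\gamma^2+|\gamma|\,|t-\theta|),\tag{6}$$
$$|\mu(t)-\mu(\theta)|\le C\big(|t-\theta|+D(\psi_t,\theta)^{1/2}\big).\tag{7}$$

*Proof.* We first find $B$ and $0<u_0\le\frac12\min_{T'}\lambda$ such that, for all $t\in T'$,
$$\mathrm{Leb}\{x\in B:a<\xi(x,t)<a'\}\ge c\,(a'-a)\quad\text{if }\ \lambda(t)-u_0\le a<a'\le\lambda(t)+u_0.\tag{8}$$
Given $t_0$, choose $x_-,x_+$ with $\xi(x_-,t_0)<\lambda(t_0)<\xi(x_+,t_0)$. For some $u_0>0$, all $t$ near $t_0$ and all small $y$, we have $\xi(x_-+y,t)<\lambda(t)-u_0$ and $\xi(x_++y,t)>\lambda(t)+u_0$. The function $\xi$ is locally Lipschitz, with constant $L$ say. On the segment joining these two points, it therefore lies in $(a,a')$ on a set of length at least $(a'-a)/L$. Integrating over $y\perp(x_+-x_-)$ gives (8) near $t_0$, and a finite cover gives it on $T'$.

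For $|u|\le u_0$, replace the threshold $\lambda(t)$ by $\lambda(t)+u$ on $B$. The rule changes on a band $W\subset B$, and its value of $G(\cdot,t)$ becomes
$$\gamma=\operatorname{sign}(u)\int_Ws\,\xi f_t .$$
On $W$ the integrand is bounded above and below by positive constants. By (8), $\gamma$ is strictly increasing in $u$ and $|\gamma|\ge c\,\mathrm{Leb}(W)\ge c'|u|$. It is also continuous in $u$. Inverting this map defines $\psi_{t,\gamma}$ for $|\gamma|\le\gamma_0=c'u_0$.

At $\theta=t$, the change in $A$ differs from $\mu(t)\gamma$ by at most $\mu\int_Ws|\lambda-\xi|f_t=O(\gamma^2)$. The changes in $A$ and $G$ are integrals over $W\subset B$ of smooth functions of $(x,\theta)$. They are thus Lipschitz in $\theta$ with constant $O(\mathrm{Leb}(W))=O(|\gamma|)$. This proves (5) and (6).

For (7) we may assume that $|t-\theta|$ is small, so that $|\lambda(t)-\lambda(\theta)|\le u_0$. On $B$ we have $|\xi(x,t)-\xi(x,\theta)|\le L|t-\theta|$. Suppose that $a=\lambda(t)-\lambda(\theta)-L|t-\theta|>0$. The points of $B$ with $a/2<\xi(x,\theta)-\lambda(\theta)<a$ are then classified by $\psi_t$ and not by $\psi_\theta$. By (1) and (8), $D(\psi_t,\theta)\ge ca^2$. The case $\lambda(\theta)-\lambda(t)>L|t-\theta|$ is symmetric. Since $\lambda$ is bounded away from zero on $T'$, (7) follows. ∎

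### Proof of (i)

We work on a closed ball in $\Theta$. For small $h$, take $\gamma=-b(t)\cdot h-C_1|h|^2$. Since $G(\psi_t,t+h)=b(t)\cdot h+O(|h|^2)$, (5) gives $G(\psi_{t,\gamma},t+h)\le0$ when $C_1$ is large enough and $C_1|h|\le1$. Optimality of the oracle at $t+h$ and (6) then give
$$V(t+h)\ge A(\psi_{t,\gamma},t+h)\ge V(t)+v(t)\cdot h-C|h|^2.\tag{9}$$
Exchanging $t$ and $t+h$ and using the continuity of $v$, we see that $V$ is $C^1$ with $\nabla V=v$. By (9), $V+C|\cdot|^2$ is locally convex. The gradient of a $C^1$ convex function is differentiable almost everywhere (Alexandrov's theorem; Rockafellar and Wets, 1998, Theorem 13.51). Hence $v$ is differentiable almost everywhere.

Now let $h=t-\theta'$ and write
$$D(\psi_t,\theta')=V(\theta')-\big[A(\psi_t,\theta')-\mu(t)G(\psi_t,\theta')\big]-\big(\mu(t)-\mu(\theta')\big)G(\psi_t,\theta').$$
Expanding $A(\psi_t,\cdot)$ and $G(\psi_t,\cdot)$ around $t$ gives, uniformly on compact sets,
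$$D(\psi_t,\theta')=\int_0^1\big(v(t)-v(\theta'+uh)\big)\cdot h\,du-\tfrac12h^\top N(t)h+\big(\mu(t)-\mu(\theta')\big)\,b(t)\cdot h+o(|h|^2).\tag{10}$$

If $v$ is differentiable at $\theta$, then (10) with $\theta'=\theta$ gives
$$D(\psi_t,\theta)\le C\big(|h|^2+|\mu(t)-\mu(\theta)|\,|h|\big).$$
Together with (7), this implies $|\mu(t)-\mu(\theta)|=O(|t-\theta|)$. Stepanov's theorem states that a function is differentiable at almost every point at which such a bound holds (Federer, 1969, 3.1.9). Thus almost every $\theta$ is smooth.

At a smooth $\theta$, inserting the first-order expansions of $v$ and $\mu$ in (10) proves (4) with
$$H=\nabla^2V-N+\nabla\mu\,b^\top+b\,\nabla\mu^\top.\tag{11}$$
This matrix is positive semidefinite because $D\ge0$.

### Proof of (ii)

Normalize the weights separately within $\{1,\dots,K\}$ and $\{K+1,\dots,P\}$, and call the results $w_p$. Put
$$S=\sum_{k\le K}w_kf_k,\qquad S'=\sum_{p>K}w_pf_p,\qquad a=(1-\alpha)\frac{\sum_{p>K}\pi_p}{\sum_{k\le K}\pi_k}.$$
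For $K=P$ the terms involving $a$ and $S'$ are omitted. Then
$$\xi=1-\alpha-\zeta,\qquad\text{where }\ \zeta=\max_{k\le K}\frac{w_kf_k-aS'}{S}.$$
The change of coordinates from $(\alpha,\theta)$ to $(\alpha,a,w,\vartheta)$ is a diffeomorphism, and in the new coordinates $\zeta$ does not depend on $\alpha$. Fix $(a,w,\vartheta)$, and let $F$ be the distribution function of $\zeta(X)$ when $X$ has density $S$.

Each function in the maximum is analytic, and nonconstant by linear independence. Its gradient is therefore nonzero almost everywhere, so $F$ is absolutely continuous. Hence $M(y)=\mathbb E_F[\zeta\mid\zeta\ge y]$ is locally absolutely continuous on $\{F<1\}$, and it maps null sets to null sets.

At $y=1-\alpha-\lambda$, the equation $G(\psi_\theta,\theta)=0$ reads $M(y)=1-\alpha$. Condition (3) holds whenever $F$ has a finite derivative at $y$, which is true outside a null set $\mathcal Z$. So (3) can fail only when $1-\alpha$ lies in the null set $M(\mathcal Z\cap\{F<1\})$. The set of pairs $(\alpha,\theta)$ at which (3) fails is Borel, since $\lambda$ is jointly continuous in $(\alpha,\theta)$ by the argument given above. Fubini's theorem concludes the proof.

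### Proof of (iii)

At a regular $\theta$, (1) and (3) give $\mathbb E_\theta[s\mathbf 1_{E(\psi)}]\le C\varepsilon+\lambda D(\psi,\theta)/\varepsilon$ for all $\varepsilon>0$. Hence, for every rule $\psi$,
$$|A(\psi,\theta)-V(\theta)|\le\mathbb E_\theta[s\mathbf 1_{E(\psi)}]\le CD(\psi,\theta)^{1/2},\qquad|G(\psi,\theta)|\le CD(\psi,\theta)^{1/2}.\tag{12}$$
The last bound uses $\mu G=D+A-V$ and the boundedness of $D$.

Take $x_\pm$ as in Lemma 1 and $e=x_+-x_-$. Let $\theta_\varepsilon$ be the translated parameter, so that $R_{\theta_\varepsilon}=R_\theta+\varepsilon e$. Consider the lines $x(u)=x_-+y+ue$ with $y\perp e$ small. They lie in $R_\theta$ near $u=0$ and outside $R_\theta$ near $u=1$. For small $\varepsilon>0$ we thus have
$$\int_0^1\big[\mathbf 1_{R_\theta}(x(u-\varepsilon))-\mathbf 1_{R_\theta}(x(u))\big]\,du=\varepsilon.$$
Integrating over $y$ gives $\mathbb E_\theta[s\mathbf 1_{E(\psi_{\theta_\varepsilon})}]\ge c\varepsilon$. By (12), $D(\psi_{\theta_\varepsilon},\theta)\ge c\varepsilon^2$. Since $|\theta_\varepsilon-\theta|=O(\varepsilon)$, (4) forces $H\neq0$. ∎

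## Appendix B: Proof of Proposition 2

By (2) it suffices to construct a rule from $n$ observations, as replacing $n$ by $n-1$ does not affect the claims. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P_\theta)$. The first lemma is standard.

**Lemma 2.** *Let $t$ maximize over $T'$ the likelihood of $m$ observations, and let $w$ be the average of $I(\theta)^{-1}\dot\ell_\theta$ over these observations. For every $r$, uniformly in $\theta\in T$,*
$$\|w\|_r=O(m^{-1/2}),\qquad\|t-\theta-w\|_r=O(m^{-1}).$$

*Proof.* The log-likelihood and its first three derivatives are bounded by $C\Lambda^3$ near $T'$. By Rosenthal's inequality, their centred sample means at a fixed parameter are $O(m^{-1/2})$ in every $L^r$. Fix $\varepsilon>0$. Using a finite net of $T'$ and Markov's inequality, the sample means of $\ell$ and $\ddot\ell$ are within $\varepsilon$ of their expectations throughout $T'$, outside an event of probability $O(m^{-r})$ for every $r$.

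Take $\varepsilon$ small. Off this event, (A2) and compactness place $t$ in a small ball around $\theta$, interior to $T'$, on which the mean log-likelihood is uniformly strongly concave. There $t$ solves the score equation and $|t-\theta|\le C|w|$. A Taylor expansion of the score equation gives the claim. On the exceptional event, $t$ is bounded. ∎

**Lemma 3.** *Fix $T$, $J$ and $\eta$ in Algorithm 1, and put $d_n(\theta)=\mathbb E_\theta D(\psi_{t_1},\theta)$. Uniformly in $\theta\in T$,*
$$\|\widehat\gamma\|_2=o(n^{-1/2}),\tag{13}$$
$$\mathbb E_\theta G(\widehat\psi,\theta)=-\eta(\theta)/n+o(1/n),\tag{14}$$
$$\mathbb E_\theta D(\widehat\psi,\theta)=(1+o(1))\,d_n(\theta)+o(1/n).\tag{15}$$

*Proof.* **Mean of $\widehat G$.** We have $U(t,t)=0=G(\psi_t,t)$. Moreover $\nabla_\theta U(t,\theta)|_{\theta=t}=\mathbb E_t[u_t\dot\ell_t]=b(t)$. The third derivatives in $\theta$ are bounded, so
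$$G(\psi_t,\theta)-U(t,\theta)=\tfrac12(t-\theta)^\top Q(t)(t-\theta)+O(|t-\theta|^3).$$
Take $t=t_j$. By Lemma 2 and the uniform continuity of $Q$ on $T'$, the right side has expectation $\beta(\theta)/m'+o(1/n)$. Also $\mathbb E_\theta\beta(t_j)=\beta(\theta)+o(1)$. Fold $j$ is independent of $t_j$, and all the $t_j$ have the same law. Therefore
$$\mathbb E_\theta\widehat G=\mathbb E_\theta G(\psi_{t_1},\theta)+o(1/n).\tag{16}$$

**Fluctuations of $\widehat G$.** Let $w_j$ be the average of $I(\theta)^{-1}\dot\ell_\theta$ over fold $j$, and let $w_{-j}=(J-1)^{-1}\sum_{l\ne j}w_l$. By Taylor's formula and Lemma 2, in every $L^r$,
$$\frac1m\sum_{i\in\text{fold }j}\dot\ell_{t_j}(X_i)=I(\theta)\big(w_j-(t_j-\theta)\big)+O(1/n)=I(\theta)(w_j-w_{-j})+O(1/n).$$
By uniform continuity, $b(t_j)^\top I(t_j)^{-1}=b(\theta)^\top I(\theta)^{-1}+o(1)$ in every $L^r$. Thus, in $L^2$,
$$\widehat G=b(\theta)\cdot\frac1J\sum_{j=1}^J(w_j-w_{-j})+o(n^{-1/2}).$$
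The sum is identically zero. Hence $\|\widehat G\|_2=o(n^{-1/2})$, which proves (13).

**The constraint.** For large $n$, the truncation in Step 4 is active only if $|\widehat G|>\gamma_0/2$. It therefore changes the expectation by at most $C\,\mathbb E_\theta\widehat G^2=o(1/n)$. By (5), (13) and the Cauchy–Schwarz inequality,
$$\mathbb E_\theta G(\widehat\psi,\theta)=\mathbb E_\theta G(\psi_{t_1},\theta)-\mathbb E_\theta\widehat G-\eta(\theta)/n+o(1/n).$$
Now (16) gives (14).

**The loss.** By (5), (6) and (7),
$$|D(\widehat\psi,\theta)-D(\psi_{t_1},\theta)|\le C|\widehat\gamma|\big(|\widehat\gamma|+|t_1-\theta|+D(\psi_{t_1},\theta)^{1/2}\big).$$
The expectation of the right side is $o(n^{-1/2})(n^{-1/2}+d_n^{1/2})=o(1/n+d_n)$. This proves (15). ∎

**Construction of the procedure.** Choose compact sets $T=T_1\subset T_2\subset\cdots$ whose interiors cover $\Theta$. Stage $l$ is Algorithm 1 for $T_l$, with $J=l+1$ and $\eta\equiv1/l$. By Lemmas 2 and 3, there are increasing integers $n_l\ge(l+1)^2$ such that stage $l$ satisfies, for all $n\ge n_l$ and $\theta\in T_l$,
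$$\mathbb E_\theta G(\widehat\psi,\theta)\le0,\qquad\|t_1-\theta-w_{-1}\|_4\le\frac1{l\sqrt n},$$
$$\Big|V(\theta)-\mathbb E_\theta A(\widehat\psi,\theta)-d_n(\theta)-\frac{\mu(\theta)\eta(\theta)}n\Big|\le\frac{d_n(\theta)+1/n}l.\tag{17}$$
Use stage $l$ when $n_l\le n<n_{l+1}$, and abstain when $n<n_1$. This proves (i).

Along this sequence $l\to\infty$ and $m'/n\to1$. Uniformly on each fixed compact set, we therefore have
$$\|t_1-\theta\|_4=O(n^{-1/2}),\qquad n\,\mathbb E_\theta\big[(t_1-\theta)(t_1-\theta)^\top\big]\to I(\theta)^{-1}.\tag{18}$$

By (10), the continuity of $v$ and $\mu$, and the bound $D(\cdot,\theta)\le1+\mu(\theta)$, we have
$$D(\psi_t,\theta)\le\omega(|t-\theta|)\,|t-\theta|\tag{19}$$
for $\theta$ in a fixed compact set and all $t\in\Theta$. Thus $d_n=o(n^{-1/2})$ uniformly on that set, and (17) gives (ii).

Finally, let $\theta$ be smooth and $\theta_n=\theta+O(n^{-1/2})$. Put $\rho=|t_1-\theta|+|\theta_n-\theta|$. Since $D$ is bounded, the remainder in (4) at $(t_1,\theta_n)$ is at most $\omega(\rho)\rho^2$ for all values of $t_1$. By (18), its expectation under $\theta_n$ is $o(1/n)$, and $nd_n(\theta_n)\to\frac12\operatorname{tr}(HI^{-1})$. Together with (17), this proves (iii). ∎

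## Appendix C: Proof of Proposition 3

Fix a regular $\theta\in O$. We show that a rule with small loss determines an accurate estimate of the parameter, in the seminorm given by $H$. For any rule $\psi$, put $D_0(\psi)=D(\psi,\theta)$ and
$$y(\psi)=\nabla A(\psi,\theta)-\mu(\theta)\nabla G(\psi,\theta)-G(\psi,\theta)\nabla\mu(\theta)-v(\theta).$$

**An expansion valid for all rules.** The maximizer of $g_k(x)$ is unique for almost every $x$. By (1), $D_0(\psi)\to0$ therefore implies $\mathbb P_\theta(\psi(X)\ne\psi_\theta(X))\to0$. By (A1) and the Cauchy–Schwarz inequality, the first two derivatives of $A(\psi,\cdot)$ and $G(\psi,\cdot)$ at $\theta$ then converge to those for $\psi_\theta$.

In the definition of $D(\psi,\theta+h)$, expand $V$, $A$ and $G$ to second order and $\mu$ to first order. The remainder of $\mu$ contributes $o(|h|)\,(|G(\psi,\theta)|+|h|)$, which is $o(1)(|h|^2+D_0)$ by (12). In view of (11), we obtain, for all $\psi$ and small $h$,
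$$\Big|D(\psi,\theta+h)-D_0(\psi)+y(\psi)\cdot h-\tfrac12h^\top Hh\Big|\le\omega\big(|h|+D_0(\psi)\big)\big(|h|^2+D_0(\psi)\big).\tag{20}$$

**Reduction to estimation.** Let $H^+$ be the pseudo-inverse of $H$, and let $\mathcal L_M(z)=\min(M,\frac12z^\top Hz)$. We claim that for all $M,r,\varepsilon>0$ and all large $n$,
$$nD(\psi,\theta+z/\sqrt n)\ge\mathcal L_M\big(\sqrt n\,H^+y(\psi)-z\big)-\varepsilon\qquad\text{for all }\psi\text{ and }|z|\le r.\tag{21}$$

Suppose that $(\psi_n,z_n)$ violates (21) along a subsequence, and put $h_n=z_n/\sqrt n$. Then $D(\psi_n,\theta+h_n)\le M/n$. The functions $D(\psi,\cdot)$ are equicontinuous at $\theta$, so $D_0(\psi_n)\to0$. Apply (20) at $h_n$ and at $2h_n$. Since $D\ge0$,
$$\frac{2M}n\ge2D(\psi_n,\theta+h_n)-D(\psi_n,\theta+2h_n)=(1+o(1))D_0(\psi_n)+O(1/n).$$
Thus $a_n=nD_0(\psi_n)$ is bounded. With $y_n=\sqrt n\,y(\psi_n)$, (20) becomes
$$0\le nD(\psi_n,\theta+z/\sqrt n)=a_n-y_n\cdot z+\tfrac12z^\top Hz+o(1),$$
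locally uniformly in $z$. In particular $y_n$ is bounded.

Pass to a subsequence on which $(a_n,y_n,z_n)\to(a,y,z_*)$. The limiting quadratic $a-y\cdot z+\frac12z^\top Hz$ is nonnegative on $\mathbb R^q$. So $y$ lies in the range of $H$, and the quadratic is at least $\frac12(z-H^+y)^\top H(z-H^+y)$. At $z=z_*$ this contradicts the violation of (21). The claim is proved.

**Proof of (i).** Let $\widehat\psi_n$ be the rule associated with $\delta^{(n)}$, and put $\widehat z_n=\sqrt n\,H^+y(\widehat\psi_n)$. This is a statistic, since $\theta$ is fixed. By (2), the control of the MFDR and (21),
$$n\Delta_{\theta+z/\sqrt n}(\delta^{(n)})\ge\mathbb E_{\theta+z/\sqrt n}\,\mathcal L_M(\widehat z_n-z)-o(1),\tag{22}$$
locally uniformly in $z$.

By (A1) the model is differentiable in quadratic mean, and $\mathcal L_M$ has convex symmetric sublevel sets. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, for any statistics $\widehat z_n$,
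$$\sup_{\mathcal S\subset\mathbb R^q\text{ finite}}\ \liminf_n\ \max_{z\in\mathcal S}\ \mathbb E_{\theta+z/\sqrt n}\,\mathcal L_M(\widehat z_n-z)\ \ge\ \int\mathcal L_M\,d\mathcal N\big(0,I(\theta)^{-1}\big).\tag{23}$$
The right side increases to $\kappa(\theta)$ as $M\to\infty$. This proves (i).

**Proof of (ii).** If the claim fails, there are a rational number $c$ and an integer $n_0$ for which
$$\mathcal E=\{\theta\in O\text{ regular}:\ \kappa(\theta)>c,\ \ n\Delta_\theta(\delta^{(n)})\le c\text{ for all }n\ge n_0\}$$
has positive outer measure. Choose $\theta\in\mathcal E$ at which $\mathcal E$ has outer density one. For each $z$ there are then $z_n\to z$ with $\theta+z_n/\sqrt n\in\mathcal E$.

By differentiability in quadratic mean, the total variation distance between the laws of the sample under $\theta+z_n/\sqrt n$ and $\theta+z/\sqrt n$ tends to zero. The loss $\mathcal L_M$ is bounded and Lipschitz. Hence (22), applied at $z_n$, gives
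$$\limsup_n\mathbb E_{\theta+z/\sqrt n}\,\mathcal L_M(\widehat z_n-z)\le c$$
for every $z$ and $M$. By (23), $\kappa(\theta)\le c$, which is a contradiction. ∎

## Appendix D: Proof of Proposition 4

Let $\Theta$ be the set of Gaussian parameters that satisfy (A3), have positive weights, and have means whose first coordinates are strictly increasing. Up to relabelling, it contains almost every parameter satisfying (A3). Since $K=P$, $A(\psi,\theta)$ is the probability that $\psi$ classifies. Define continuous functions on $\Theta$ by
$$\nu=(b^\top I^{-1}b)^{1/2},\qquad\chi=2+2(1+\mu)\nu,\qquad\eta=1+\chi^2/V.$$

**Control on a compact set.** Fix a compact $T\subset\Theta$ and split the sample into two halves. Classify each half by the output $\widehat\psi$ of Algorithm 1, run with $J=2$ and this $\eta$ on $\lfloor n/2\rfloor$ observations of the other half. Let $nS_n$ be the number of classified observations. Let $nY_n$ be the number of errors minus $\alpha nS_n$. All estimates below are uniform on $T$. By (14),
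$$\mathbb E_\theta Y_n=-(2\eta+o(1))/n.$$

By (5) and (13), $G(\widehat\psi,\theta)=b(\theta)\cdot(\theta-t_1)+o(n^{-1/2})$ in $L^2$. The estimate $t_1$ uses $n/4+O(1)$ observations, so
$$\|G(\widehat\psi,\theta)\|_2=(2\nu+o(1))/\sqrt n.$$
By (5), (6), (13) and (19), $\|D(\widehat\psi,\theta)\|_2=o(n^{-1/2})$. Since $A-V=\mu G-D$, it follows that
$$\|A(\widehat\psi,\theta)-V\|_2=(2\mu\nu+o(1))/\sqrt n.$$
Given the other half, the contributions of the observations of one half to $nY_n$ are independent and bounded by one, with mean $G(\widehat\psi,\theta)$. The same is true for $nS_n$, with mean $A(\widehat\psi,\theta)$. The triangle inequality gives
$$\max\big(\|Y_n\|_2,\ \|S_n-V\|_2\big)\le(\chi+o(1))/\sqrt n.$$

Set $Y_n/S_n=0$ when $S_n=0$. Then $FDP\le\alpha+Y_n/S_n$, $\ |Y_n/S_n|\le1$, and
$$\frac{Y_n}{S_n}=\frac{Y_n}V-\frac{Y_n}{S_n}\cdot\frac{S_n-V}V.$$
This identity first gives $|Y_n/S_n|\le(|Y_n|+|S_n-V|)/V$. Inserting that bound in its last term yields
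$$\mathbb E_\theta FDP-\alpha\le\frac1n\Big(-\frac{2\eta}V+\frac{2\chi^2}{V^2}+o(1)\Big)=\frac1n\Big(-\frac2V+o(1)\Big).$$
Hence $FMR\le\mathbb E_\theta FDP\le\alpha$ on $T$ for all large $n$.

Now take an exhaustion $(T_l)$ of $\Theta$ and proceed by stages as in Appendix B, keeping $J=2$ and $\eta$ fixed. Choose $n_l$ so that, for $n\ge n_l$, stage $l$ satisfies on $T_l$ the bound $FMR\le\alpha$, inequality (17) and the $L^4$ bound preceding it. In the last two, $n$ is replaced by the training size $\lfloor n/2\rfloor$. At a smooth $\theta$, (4) gives $d_{\lfloor n/2\rfloor}(\theta)=O(1/n)$. Therefore $\mathbb E_\theta[nS_n]\ge nV(\theta)-O(1)$.

**Control on the whole model.** We add a preliminary test based on a confidence set, in the spirit of Berger and Boos (1994). Let $\mathcal F$ be the set of distribution functions of all mixtures in the statement, and let $\mathcal F_l=\{F_\theta:\theta\in T_l\}$. Let $\widehat F_n$ be the empirical distribution function. At stage $l$, keep the labels above if
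$$\inf_{F\in\mathcal F\setminus\mathcal F_l}\|\widehat F_n-F\|_\infty>n^{-1/4},\tag{24}$$
and abstain on the whole sample otherwise. For $n<n_1$ we always abstain.

For every true distribution function $F$, we have $\mathbb P(\|\widehat F_n-F\|_\infty>n^{-1/4})\le Ce^{-c\sqrt n}$, with constants depending only on $d$ (Kiefer and Wolfowitz, 1958). Take $n_1$ so large that this bound is at most $\alpha$ for $n\ge n_1$. There are two cases.

- If $F\notin\mathcal F_l$, then (24) holds with probability at most $\alpha$. Thus $FMR\le\alpha$.
- If $F\in\mathcal F_l$, then by identifiability the true parameter is a relabelling of a point of $T_l$. Relabelling does not change the FMR, and abstaining on the whole sample cannot increase it. Again $FMR\le\alpha$.

**Cost of the test.** Let $\theta$ be interior to some $T_l$. We show that $F_\theta$ is at positive distance from $\mathcal F\setminus\mathcal F_l$. Suppose that a sequence of mixtures in $\mathcal F$ converges to $F_\theta$. Along a subsequence the weights converge. The components with positive limiting weight are tight, so along a further subsequence they converge to Gaussian distributions, possibly singular.

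The mixture of these limits is $F_\theta$, which is absolutely continuous, so none is singular. By identifiability they are the $P$ components of $\theta$, with the same weights. After relabelling, the parameters along the subsequence converge to $\theta$, and so they eventually lie in $T_l$. This proves that the distance is positive.

The distance is nondecreasing in $l$. Hence (24) fails under $\theta$ with probability $O(e^{-c\sqrt n})$, and the test reduces the expected number of classified observations by $o(1)$. ∎
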